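# IDENTIFIABLE BUT NOT LEARNED: THE EXACT WORST CASE OF THE SINGLE-TYPE SCPACE OBJECTIVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Single-cell studies record thousands of cells but often only one phenotype per donor. The hierarchical variational autoencoder scPACE links these levels through latent states that are identifiable up to sign. Whether its training objective recovers those states was left open. We answer this question at the population level for one cell type.

Let $\lambda$ weight the donor phenotype, let $w$ be the total weight on a donor's cells, and let $\kappa$ bound the intraclass correlation of every cell feature. With many cells per donor and an unrestricted Gaussian donor encoder, the worst-case excess squared error of predicting the phenotype from the sampled donor state is exactly $A_*/(2\lambda)$. Here $A_*=1$ if $w\kappa\le1$, and otherwise $A_*>1$ solves

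$$A_*-1-\log A_*=(w-1)\log\frac{1-1/w}{1-\kappa}-\log(w\kappa).$$

This value does not depend on the latent dimension, and correctly specified, identifiable models approach it. For the untempered evidence lower bound and any fixed phenotype weights, we obtain a three-gene model in which sufficiently many cells reveal the donor state, yet every near-optimal fit is nearly uncorrelated with it.

## 1 INTRODUCTION

Grouped data carry unequal amounts of information at their two levels. A donor contributes one phenotype and many cells, and a generative model must decide how much each should count. The decision matters when inference is approximate, because an approximation cost is paid once per cell while the phenotype is explained once per donor.

scPACE (Anonymous, 2027) connects a donor state to cell states through a Gaussian bridge. Its Theorem 1 identifies the hierarchy up to sign when cell types and two independent phenotype channels are observed. Its Appendix A.6 notes that the theorem does not cover the amortized estimator or a tempered objective. The paper uses two objectives: the evidence lower bound (ELBO) of its Eq. 5 sums over cells, whereas the reported training averages over them.

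Here, we determine how far the guarantee extends to these objectives. For one cell type, we bound the phenotype error of every near-optimal fit, for arbitrary data laws and cell networks. We then construct identifiable scPACE models showing that the bound, including its constant, cannot be improved. The worst case is flat until the cell weight reaches the effective number of independent cells in a donor, and increases afterwards. Summing over cells can lose the donor state entirely, while averaging always stays in the flat regime.

The construction has a simple mechanism. One expression program responds to the magnitude of the cell state, and a much weaker program responds to its sign. Pooling cells reveals both. An encoder that reads one cell at a time sees almost only the magnitude, and the bridge rewards a donor state that agrees with that encoder.

## 2 RELATED WORK

**Restricted variational families can bias the fitted model.** Wang & Titterington (2004) and Turner & Sahani (2011) show this for state-space models, whereas Hall et al. (2011) prove consistency in a Poisson mixed model with many large groups. The closest work is Yacoby et al. (2020), who prove that global optima of flexible VAEs can misestimate the data law and study the size of the damage empirically. Rissanen & Marttinen (2021) show that duplicated proxies can take over a latent variable. Margossian & Blei (2024) show that local encoders match factorized inference in simple hierarchies, but their encoder may depend on the group being analyzed. The scPACE encoder is shared across groups. To our knowledge, no earlier result gives the exact worst-case error of a supervised hierarchical VAE.

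**Supervised generative models commonly upweight their labels.** Hughes et al. (2017) motivate such weights through prediction constraints, and Tu et al. (2021) analyze the encoder bias they induce. We find the weight that is necessary and sufficient for a given worst-case error.

**Gaussian bottlenecks have explicit thresholds.** The function $\Gamma$ below is twice the value of the scalar Gaussian information bottleneck, whose threshold is known (Chechik et al., 2005). The function $\Psi$ arises similarly from linear VAEs (Lucas et al., 2019). Our contribution is that these Gaussian quantities govern arbitrary data and nonlinear encoders, and remain sharp under correct specification. The construction borrows measure-preserving reparameterization from nonlinear ICA (Hyvärinen & Pajunen, 1999), a Poincaré bound on maximal correlation (see Klartag & Ordentlich, 2025), and an entropy inequality for Poisson channels (Lapidoth & Moser, 2009). We prove the versions we use.

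## 3 METHOD

### 3.1 PROBLEM FORMULATION

A donor has a phenotype $Y$ and $N\ge2$ cells with counts $X_n$ and cell phenotypes $Y_n^C$. The cells are i.i.d. given a donor-level variable. Phenotypes have finite variance, and counts have finite entropy $H(X)$. There is one batch and, except in Proposition 1, one cell type.

For a data law $P$, the largest intraclass correlation is

$$\kappa(P)=\sup_f\operatorname{Corr}\big(f(X_1),f(X_2)\big).$$

Suppose $\kappa(P)\le\kappa$. If $f_n$ is computed from $X_n$ by a fixed rule, possibly with independent noise, then its average over cells satisfies

$$\operatorname{Var}\bar f\le\kappa_N\operatorname{Var}f_1,\qquad \kappa_N=\kappa+\frac{1-\kappa}{N}.\tag{1}$$

The number $1/\kappa_N$ is the effective sample size of a cluster (Kish, 1965).

We call $P$ an *scPACE model* if

$$T\sim\mathcal N(0,1),\quad S_n\mid T\sim\mathcal N(T,\sigma^2),\quad Y\mid T\sim\mathcal N(a_DT,\tau_D^2),\quad Y_n^C\mid S_n\sim\mathcal N(a_CS_n,\tau_C^2),\tag{2}$$

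with independent noises and $a_Da_C\ne0$, and the counts follow the scPACE decoder. That decoder draws a diagonal Gaussian $Z_n$ from $S_n$ and an auxiliary variable. It then draws negative-binomial counts with softmax gene frequencies and a Gaussian log library size. These models satisfy the identifiability theorem of Anonymous (2027).

### 3.2 FITS AND THE WEIGHTED OBJECTIVE

A *fit* has states $s,t\in\mathbb R^d$ and three parts.

1. The *cell module* has an encoder density $q(s,v\mid x)$ applied separately to each cell, a decoder $p(v,x\mid s)$, and an affine head $\hat y^C(s)$. In scPACE, $v=(z,u,\ell)$.
2. The *aggregator* computes a summary $h$ from the counts and sampled cell latents. The *full aggregator* retains all of them.
3. The *donor module* has a diagonal Gaussian encoder $q(t\mid h)$ with mean $\hat t$, a bridge $\mathcal N(Bt+m,\Sigma)$, and an affine head $\hat y(t)$.

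Unindexed cell variables refer to a uniformly chosen cell. For $\lambda,w>0$ and $\lambda_C\ge0$, the population loss is

$$L=\lambda\,\mathbb E\big(Y-\hat y(t)\big)^2+R+w\,(U+C),\tag{3}$$

where

$$R=\mathbb E\,\mathrm{KL}\big(q(t\mid h)\,\|\,\mathcal N(0,I)\big),\qquad U=-\mathbb E\log\mathcal N(s;Bt+m,\Sigma),$$

$$C=\mathbb E\Big[\log\frac{q(s,v\mid X)}{p(v,X\mid s)}+\lambda_C\big(Y^C-\hat y^C(s)\big)^2\Big].$$

We require every term to be finite. With $w=N$, $\lambda=1/(2\tau_D^2)$ and $\lambda_C=1/(2\tau_C^2)$, this is the negative ELBO up to a constant. Within-donor averaging is $w=1$.

scPACE has $d=1$ and $B=1$. Rescaling $s$ turns any nonzero slope into one without changing $L$, and $L$ is continuous in $B$. The unit-slope constraint therefore leaves the infimum unchanged.

**Assumption 1** (Class of fits). Every donor module is allowed. The class contains the scPACE cell modules with ReLU networks of any finite size, together with an aggregator from which $\bar s$ can be computed. It may contain any other cell modules and aggregators.

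The attention aggregator of scPACE qualifies, using constant attention and the features $\mathrm{ReLU}(\pm s)$. A fit is *$\Delta$-optimal* if $L\le\inf L+\Delta$. Its *excess error* is

$$\mathcal E=\min_{\delta,a}\mathbb E(Y-\delta-a^\top t)^2-\mathcal E_0,\qquad \mathcal E_0=\mathbb E\big(Y-\mathbb E[Y\mid h]\big)^2.$$

For the full aggregator, $\mathcal E_0$ is the Bayes error given all counts. Replacing the sample $t$ by its mean $\hat t$ can only lower $\mathcal E$.

## 4 RESULTS

Let $\Psi(A)=A-1-\log A$ for $A\ge1$, and $\Psi(A)=0$ for $A<1$. Let

$$\Gamma(w,\kappa)=\max_{0\le y<1}\big\{\log(1-y)-w\log(1-\kappa y)\big\}.\tag{4}$$

The derivative in $y$ has the sign of $w\kappa-1-\kappa(w-1)y$. Hence $\Gamma=0$ when $w\kappa\le1$, and otherwise

$$\Gamma(w,\kappa)=(w-1)\log\frac{1-1/w}{1-\kappa}-\log(w\kappa)>0.$$

### 4.1 A GUARANTEE FOR EVERY SINGLE-TYPE DATA LAW

**Theorem 1** (Upper bound). *Under Assumption 1, if $\kappa(P)\le\kappa<1$, every $\Delta$-optimal fit satisfies*

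$$\Psi(2\lambda\mathcal E)\le\Gamma(w,\kappa_N)+2\Delta.$$

The proof in Appendix A changes only the donor module. The bound thus also holds for an arbitrary frozen cell module, provided the donor module is within $\Delta$ of optimal for it.

### 4.2 A MATCHING LOWER BOUND UNDER CORRECT SPECIFICATION

**Theorem 2** (Lower bound). *Suppose Assumption 1 holds. Fix $d$, $\lambda$, $\lambda_C$, $\Delta$, $a_D\ne0$, $\kappa\in(0,1)$ and $w_0,\varepsilon>0$, and put $A=2\lambda a_D^2$. There is an scPACE model with $d+2$ genes, finite ReLU networks, $\kappa(P)\le\kappa$, $\tau_D^2=1/(2\lambda)$, and $\tau_C^2=1/(2\lambda_C)$ if $\lambda_C>0$, such that the following hold for all sufficiently large $N$.*

1. *A function of the average of one encoded cell feature estimates $T$ with mean squared error at most $\varepsilon$.*
2. *If $\Psi(A)<\Gamma(w_0,\kappa)$, then for every $w\ge w_0$, every $\Delta$-optimal fit and every $b\in\mathbb R^d$,*
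$$|\operatorname{Corr}(b^\top t,T)|\le|\operatorname{Corr}(b^\top\hat t,T)|\le\varepsilon.$$
3. *If $A<1$ and $w=w_0$, every $\Delta$-optimal fit has $|\operatorname{Corr}(b^\top t,T)|\le\varepsilon$ for all $b$.*

Correlations with constants are taken to be zero. Appendix B gives the proof.

**The untempered ELBO.** Since $\Gamma(w_0,\kappa)\to\infty$ as $w_0\to\infty$, part 2 covers $w=N$ for any $\kappa>0$ and any fixed phenotype weights. With $d=1$, three genes suffice. The failure occurs with infinitely many donors, full observation, correct noise variances, and global optimization.

**Corollary 1** (Exact worst case). *Under Assumption 1 with the full aggregator, fix $d$, $\lambda$, $\lambda_C$, $w$ and $\kappa\in(0,1)$. Let $A_*\ge1$ solve $\Psi(A_*)=\Gamma(w,\kappa)$. Then*

$$\sup_{P:\ \kappa(P)\le\kappa}\ \limsup_{N\to\infty}\ \lim_{\Delta\downarrow0}\ \sup_{\Delta\text{-optimal fits}}\mathcal E=\frac{A_*}{2\lambda}.$$

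*The value is unchanged if $P$ ranges only over scPACE models whose noise variances match the weights. If $w\kappa>1$, it is also unchanged when $\hat t$ replaces $t$.*

**Choice of weights.** The worst case equals $1/(2\lambda)$ exactly when $w\le1/\kappa$. Thus $w=1$ is the largest weight that achieves this value for every $\kappa<1$. For large $w$, the worst case is asymptotic to $-w\log(1-\kappa)/(2\lambda)$, so keeping it bounded requires $\lambda$ to grow linearly in $w$. Neither cell supervision nor extra latent dimensions reduce it.

For example, scPACE uses $\lambda=10$, and a correctly specified phenotype of unit variance then has $A=19$. Since $\Psi(19)\approx15.1$ and $\Gamma(2000,0.01)\approx16.1$, an intraclass correlation of one percent permits total failure at $w=2000$.

### 4.3 SEVERAL CELL TYPES AND PARAMETER BIAS

The guarantee for averaging extends to the full scalar hierarchy, with one additional term.

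**Proposition 1** (Several types). *Let $d=1$ and $w\le1$, with observed types $c$, bridge $\mathcal N(Bt+m_c,\sigma_c^2)$, and the softmax composition loss $-w\,\mathbb E\log\pi_c(t)$ added to (3). Let $\mathbf p$ be the donor's empirical type proportions. If every donor module is allowed, every $\Delta$-optimal fit satisfies*

$$\Psi(2\lambda\mathcal E)\le2w\,\mathbb E\,\mathrm{KL}(\mathbf p\,\|\,\mathbb E\mathbf p)+2\Delta.$$

Good prediction does not imply recovery of the parameters. With one type, parameter recovery fails at every model and for every choice of weights.

**Proposition 2** (Bridge variance). *For any single-type scPACE model, put $\varrho=1/(1+\sigma^2)$ and $\mathsf e=\mathbb E\operatorname{Var}(S\mid X)/\operatorname{Var}S$. Then $\mathsf e>0$ and $\kappa(P)\le\kappa:=\varrho-\varrho(1-\varrho)\mathsf e$. Consider a fit with $d=1$ and $B\neq0$ that is stationary in $(B,m,\Sigma)$ and under affine reparameterization of $t$. Its unit-slope bridge variance $\hat\sigma^2=\Sigma/B^2$ satisfies*

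$$\hat\sigma^2\ge\frac1{\kappa_N}-1\ \xrightarrow[N\to\infty]{}\ \frac1\kappa-1>\sigma^2.$$

Appendix C proves both propositions.

## 5 DISCUSSION AND CONCLUSION

For one cell type, the worst-case error of the scPACE objective depends on three numbers: the phenotype weight, the cell weight, and the intraclass correlation. Correct specification and identifiability do not improve it. The results support the within-donor averaging used in the reported scPACE experiments, to which part 2 of Theorem 2 does not apply.

The failure of the untempered objective comes from the variational family. Take $d=1$, $w=N$ and $\lambda_C=0$, and allow the encoder to be any joint law of the latents given all counts. Every fit then has $L\ge H(X_{1:N})+\lambda(\mathcal E_0+\mathcal E)$. The true model with its posterior given the counts has $L=H(X_{1:N})+\lambda\big(\mathcal E_0+a_D^2\,\mathbb E\operatorname{Var}(T\mid X_{1:N})\big)$. On the models of Theorem 2, this gives $\mathcal E\le a_D^2\varepsilon+\Delta/\lambda$.

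**Limitations.** We study population objectives and do not treat finite cohorts, missing labels, or optimization dynamics. Sharpness is proved for one type only. The extremal models use a small bridge variance and large libraries, and we do not quantify how many cells they require. With attention pooling, Theorem 1 compares against the best function of the fitted summary, so it does not control information that the summary discards.

## REFERENCES

Anonymous. Hierarchical weak supervision for multi-level representation learning with scPACE. Under review at ICLR, 2027.

G. Chechik, A. Globerson, N. Tishby, and Y. Weiss. Information bottleneck for Gaussian variables. *JMLR*, 6, 2005.

P. Hall, J. T. Ormerod, and M. P. Wand. Theory of Gaussian variational approximation for a Poisson mixed model. *Statistica Sinica*, 21, 2011.

M. C. Hughes, L. Weiner, G. Hope, T. H. McCoy, R. H. Perlis, E. B. Sudderth, and F. Doshi-Velez. Prediction-constrained training for semi-supervised mixture and topic models. arXiv:1707.07341, 2017.

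A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 12, 1999.

L. Kish. *Survey Sampling*. Wiley, 1965.

B. Klartag and O. Ordentlich. The strong data processing inequality under the heat flow. *IEEE Transactions on Information Theory*, 2025.

A. Lapidoth and S. M. Moser. On the capacity of the discrete-time Poisson channel. *IEEE Transactions on Information Theory*, 55, 2009.

J. Lucas, G. Tucker, R. Grosse, and M. Norouzi. Don't blame the ELBO! A linear VAE perspective on posterior collapse. In *NeurIPS*, 2019.

C. C. Margossian and D. M. Blei. Amortized variational inference: When and why? In *UAI*, 2024.

S. Rissanen and P. Marttinen. A critical look at the consistency of causal estimation with deep latent variable models. In *NeurIPS*, 2021.

L. Tu, A. Talbot, N. Gallagher, and D. Carlson. Supervising the decoder of variational autoencoders to improve scientific utility. arXiv:2109.04561, 2021.

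R. E. Turner and M. Sahani. Two problems with variational expectation maximisation for time-series models. In *Bayesian Time Series Models*. Cambridge University Press, 2011.

B. Wang and D. M. Titterington. Lack of consistency of mean field and variational Bayes approximations for state space models. *Neural Processing Letters*, 20, 2004.

Y. Yacoby, W. Pan, and F. Doshi-Velez. Failure modes of variational autoencoders and their effects on downstream tasks. arXiv:2007.07124, 2020.

# A UPPER BOUND ON THE EXCESS ERROR

### A.1 REDUCTION TO A CHOICE OF SUBSPACE

Fix the cell module and aggregator. We work in the Hilbert space of centered square-integrable variables, with orthogonal projections $\Pi$. Let $\mathcal H$ consist of the functions of $h$, and let $\mu=\mathbb E[Y\mid h]-\mathbb EY$. Let $\mathcal G$ be spanned by an infinite sequence of standard normals independent of the data, the cell latents, and the chosen cell.

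Because $\mathbb E[s\mid h]=\mathbb E[\bar s\mid h]$, Eq. (1) gives

$$\operatorname{Cov}(\mathbb E[s\mid h])\preceq\kappa_N\operatorname{Cov}s,\qquad s-\mathbb E[s\mid h]\perp\mathcal H\oplus\mathcal G.\tag{5}$$

Also $\operatorname{Cov}s\succ0$, since $s$ has a density.

Call a finite-dimensional $\mathcal V\subset\mathcal H\oplus\mathcal G$ *admissible* if $\mathcal V\cap\mathcal H=\{0\}$. For any orthonormal basis $t$ of $\mathcal V$, define

$$\mathcal E(\mathcal V)=\|\mu-\Pi_{\mathcal V}\mu\|^2,\qquad D(\mathcal V)=\det\operatorname{Cov}(t-\mathbb E[t\mid h]),\qquad W(\mathcal V)=\frac{\det\operatorname{Cov}(s-\Pi_{\mathcal V}s)}{\det\operatorname{Cov}s}.$$

Both $D$ and $W$ are positive, by admissibility and (5). Put

$$J(\mathcal V)=2\lambda\mathcal E(\mathcal V)-\log D(\mathcal V)+w\log W(\mathcal V),\qquad C^+=C+\tfrac12\log\det(2\pi e\operatorname{Cov}s).$$

**Lemma 1** (Subspace reduction). *Every donor module determines an admissible $d$-dimensional $\mathcal T$ with $\mathcal E(\mathcal T)=\mathcal E$ and*

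$$2L\ge2\lambda\mathcal E_0+2wC^++J(\mathcal T).\tag{6}$$

*Every admissible $d$-dimensional $\mathcal T$ arises from a donor module attaining equality.*

*Proof.* Replace the conditional covariance of $t$ by its expectation $V$. This preserves $\hat t$, $\operatorname{Cov}t$, and the covariances of $t$ with all data and cell variables. By Jensen's inequality it does not increase $R$. Now $t=\hat t+V^{1/2}\xi$ with $\xi$ standard normal, and we let $\mathcal T$ be the span of its centered coordinates. Then

$$2R=\mathbb E|t|^2-d-\log\det V\ge\log\det\operatorname{Cov}t-\log\det V=-\log D(\mathcal T).$$

Least squares gives $\mathbb E(Y-\hat y(t))^2\ge\mathcal E_0+\mathcal E(\mathcal T)$ and $2U\ge\log\det\big(2\pi e\operatorname{Cov}(s-\Pi_{\mathcal T}s)\big)$. This proves (6).

For equality, take an orthonormal basis of $\mathcal T$ that diagonalizes the covariance of its $\mathcal G$-components. Use the least-squares head, slope, intercept, and residual covariance. □

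### A.2 PROOF OF THEOREM 1

We add one phenotype direction to $\mathcal T$ and then delete a direction unrelated to the phenotype. Assume $2\lambda\mathcal E>1$, since otherwise the claim is trivial.

**Step 1: adding a direction.** Let $\xi'\in\mathcal G$ be a standard normal independent of the noise in $\mathcal T$. Choose $\nu>0$ with $\nu^2/(\mathcal E+\nu^2)=1/(2\lambda\mathcal E)$, and set

$$o=\frac{\mu-\Pi_{\mathcal T}\mu+\nu\xi'}{\sqrt{\mathcal E+\nu^2}},\qquad\mathcal V=\mathcal T\oplus\mathbb Ro.\tag{7}$$

The vector $o$ has unit norm and is orthogonal to $\mathcal T$. Hence $\mathcal E(\mathcal V)=\mathcal E-\mathcal E^2/(\mathcal E+\nu^2)=1/(2\lambda)$.

The $\mathcal G$-component of $\mu-\Pi_{\mathcal T}\mu$ lies in the span of the $\mathcal G$-components of $\mathcal T$. Therefore $D(\mathcal V)=D(\mathcal T)/(2\lambda\mathcal E)>0$, and $\mathcal V$ is admissible. Since $W(\mathcal V)\le W(\mathcal T)$,

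$$J(\mathcal V)\le J(\mathcal T)-\Psi(2\lambda\mathcal E).\tag{8}$$

**Step 2: deleting a direction.** As $\dim\mathcal V\ge2$, there is a unit vector $g\in\mathcal V$ orthogonal to $\mu$. Let $\mathcal T'$ be its orthogonal complement in $\mathcal V$, and let $y=\|\Pi_{\mathcal H+\mathcal T'}g\|^2$. Then $\mathcal E(\mathcal T')=\mathcal E(\mathcal V)$. The base-times-height formula for Gram determinants, applied modulo $\mathcal H$, gives

$$D(\mathcal V)=(1-y)D(\mathcal T').$$

In particular, $y<1$.

**Step 3: cost to the bridge.** Let $r=s-\Pi_{\mathcal T'}s$. The rank-one determinant formula gives

$$W(\mathcal V)=W(\mathcal T')\Big(1-\max_{b\neq0}\operatorname{Corr}(b^\top r,g)^2\Big).$$

Write $b^\top r=r_1+r_2$, where

$$r_1=(I-\Pi_{\mathcal T'})\,b^\top\mathbb E[s\mid h]\in\mathcal H+\mathcal T',\qquad r_2=b^\top(s-\mathbb E[s\mid h]).$$

By (5), $r_2$ is orthogonal to $r_1$ and $g$, with $\|r_1\|^2\le\kappa_N\operatorname{Var}(b^\top s)$ and $\|r_2\|^2\ge(1-\kappa_N)\operatorname{Var}(b^\top s)$. It follows that

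$$\langle b^\top r,g\rangle^2\le y\|r_1\|^2\le\kappa_Ny\,\|b^\top r\|^2.$$

Thus $W(\mathcal V)\ge(1-\kappa_Ny)W(\mathcal T')$.

**Step 4: comparison.** Steps 2 and 3 give

$$J(\mathcal T')\le J(\mathcal V)+\log(1-y)-w\log(1-\kappa_Ny)\le J(\mathcal V)+\Gamma(w,\kappa_N).$$

Lemma 1 and $\Delta$-optimality give $J(\mathcal T)\le J(\mathcal T')+2\Delta$. Combining these with (8) proves the theorem. □

# B CONSTRUCTION FOR THE LOWER BOUND

We write $\operatorname{Ent}$ for differential entropy, $\phi$ for a standard normal density, and $\|\cdot\|$ for the $L^2$ norm.

### B.1 A NEARLY LOSSLESS COUNT LAYER

**Lemma 2** (Count layer). *Let $Z\in\mathbb R^{G-1}$ be a bounded vector plus an independent nondegenerate Gaussian, and let $\zeta>0$. There is an scPACE count layer from $Z$ to $G$ genes, and a diagonal Gaussian ReLU encoder $q(z,\ell\mid x)$, such that $\|z-Z\|\le\zeta$ and*

$$\mathbb E\log\frac{q(z,\ell\mid X)}{p(\ell)\,p(X\mid z,\ell)}\le H(X)-\operatorname{Ent}(Z)+\zeta.\tag{9}$$

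*Proof.* **Step 0: construction.** Let the common inverse dispersion $\theta$ be an integer tending to infinity, and put $\gamma=\theta^{-1/4}$. Let the columns of $Q$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^G$. Use gene frequencies $\operatorname{softmax}(\gamma Qz)$ and true log library size $\ell^*\sim\mathcal N(2\log\theta,1)$.

With $\operatorname{lse}$ denoting log-sum-exp, the vector of log means is

$$\omega(z,\ell)=\gamma Qz+\big(\ell-\operatorname{lse}(\gamma Qz)\big)\mathbf 1.$$

This map has inverse $\omega\mapsto(Q^\top\omega/\gamma,\operatorname{lse}\omega)$ and constant absolute Jacobian determinant $j=\gamma^{G-1}\sqrt G$. Put $\Omega=\omega(Z,\ell^*)$. The count $X_g$ is Poisson with rate $\Lambda_g$, where $\Lambda_ge^{-\Omega_g}$ is an independent gamma variable of shape $\theta$ and mean one.

Let $\hat\Omega=\log(1+X)$, the scPACE encoder input, and let $\hat z=Q^\top\hat\Omega/\gamma$. Let $\hat\ell$ be a finite maximum of affine functions of $\hat\Omega$ that is uniformly within $1/\theta$ of $\operatorname{lse}\hat\Omega$. Such a maximum exists because

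$$\operatorname{lse}\omega-\pi^\top\omega-H(\pi)=\mathrm{KL}(\pi\,\|\operatorname{softmax}\omega),$$

and finitely many open sets $\{\pi':\mathrm{KL}(\pi\|\pi')<1/\theta\}$ cover the closed simplex. With independent standard normal noise, the encoder is

$$z=\hat z+\frac{\xi}{\gamma\sqrt\theta},\qquad\ell=\hat\ell+\frac{\xi_0}{\sqrt{G\theta}}.$$

It has $\mathbb E\log q=\log j-\frac G2\log(2\pi e/\theta)$.

**Step 1: accuracy.** We have $\mathbb Ee^{-\Omega_g}=O(\theta^{-2})$ and

$$\mathbb E\big[(1+X_g)^{-1}\mid\Omega\big]\le\mathbb E\big[\Lambda_g^{-1}\mid\Omega\big]=\frac{\theta}{\theta-1}e^{-\Omega_g}.\tag{10}$$

Applying $(\log r)^2\le r+1/r-2$ to $r=(1+X_g)e^{-\Omega_g}$ gives $\|\hat\Omega-\Omega\|^2=O(1/\theta)$. Hence $\|\hat z-Z\|$, $\|z-Z\|$ and $\|\ell-\ell^*\|$ tend to zero, and $-\mathbb E\log p(\ell)=\operatorname{Ent}(\ell^*)+o(1)$.

**Step 2: reconstruction.** Let $b=\omega(z,\ell)-\hat\Omega$. Then

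$$\sqrt\theta\,b=Q\xi+\xi_0\mathbf 1/\sqrt G+\rho\mathbf 1,\qquad|\rho|\le1+|\xi|.$$

Here $\rho\to0$ in probability, because $\gamma\hat z\to0$ and $\nabla\operatorname{lse}(0)=\mathbf 1/G$ is orthogonal to $Q\xi$. The first two terms form a standard normal vector. Dominated convergence therefore gives $\theta\,\mathbb E(b_g+e^{-b_g}-1)\to1/2$.

As a function of its rate, the Poisson probability of $x$ is the density of a unit-scale gamma variable $V_x$ of shape $x+1$. The negative-binomial probability of $x$ is thus $\mathbb Ef(V_x)$, where $f$ is the gamma density of shape $\theta$ and mean $(1+x)e^{b_g}$. We have $\mathbb EV_x=1+x$ and $\mathbb E\log V_x\ge\log(1+x)-1/(1+x)$. Jensen's inequality gives

$$-\log\mathbb Ef(V_x)\le\log\frac{(\theta-1)!\,e^\theta}{\theta^\theta}+\log(1+x)+\theta(b_g+e^{-b_g}-1)+\frac\theta{1+x}.$$

By Stirling's formula, (10), and Step 1,

$$-\mathbb E\log p(X\mid z,\ell)\le\frac G2\log\frac{2\pi e}\theta+\sum_g\mathbb E\Omega_g+o(1).$$

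Since $\operatorname{Ent}(\Omega)=\operatorname{Ent}(Z)+\operatorname{Ent}(\ell^*)+\log j$, the left side of (9) is at most

$$\operatorname{Ent}(\Omega)+\sum_g\mathbb E\Omega_g-\operatorname{Ent}(Z)+o(1).$$

**Step 3: entropy of the counts.** The Poisson kernel integrates to one over rates and sums to one over counts. Applying Jensen's inequality to $-r\log r$ for each count vector and summing gives $H(X)\ge\operatorname{Ent}(\Lambda)$. The integrals converge absolutely, since $\log\Lambda$ has a bounded density and finite variance. Adding independent noise cannot lower entropy, so

$$\operatorname{Ent}(\Lambda)=\operatorname{Ent}(\log\Lambda)+\sum_g\mathbb E\log\Lambda_g\ge\operatorname{Ent}(\Omega)+\sum_g\mathbb E\Omega_g-o(1).$$

Taking $\theta$ large proves (9). □

### B.2 THE GENERATIVE MODEL

Let $\operatorname{Hil}:[0,1]\to[0,1]^d$ be the Hilbert curve, which is continuous and preserves Lebesgue measure. For $d=1$ it is the identity. With $\Phi$ the normal distribution function, define coordinatewise

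$$F(x)=\Phi^{-1}\big(\operatorname{Hil}(2\Phi(|x|)-1)\big).$$

This map is even, is continuous into $[-\infty,\infty]^d$, and sends $\mathcal N(0,1)$ to $\mathcal N(0,I_d)$.

For small $\eta>0$, let $F_\eta$ be $F$ clipped to $[-1/\eta,1/\eta]^d$. It is continuous with limits at infinity. Hence some piecewise linear $\tilde F_\eta$ with finitely many pieces is uniformly within $\eta$ of it.

In (2), take $\sigma=\eta$ and $a_C=1$, with the noise variances of Theorem 2 ($\tau_C=1$ if $\lambda_C=0$). Put $\tilde S=S/\sqrt{1+\eta^2}$, $\chi=e^{8\eta}-1$, and $k=\kappa-\chi>0$. With independent standard normal noises, let $Z=Z'+Z''\in\mathbb R^{d+1}$, where

$$Z'=\big(\sqrt k\,F_\eta(\tilde S)+\sqrt{1-k}\,\epsilon,\ \ \epsilon_0\big),$$

$$Z''=\big(\sqrt k\,(\tilde F_\eta-F_\eta)(\tilde S),\ \ \eta\operatorname{clip}_{[-1,1]}(S)\big)+\sqrt\eta\,\epsilon'.$$

Given $S$, the vector $Z$ is diagonal Gaussian with a piecewise linear mean. Generate counts by Lemma 2, with an accuracy $\zeta\le\eta$ chosen below. This defines an scPACE model with $d+2$ genes.

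**Lemma 3** (Information in one cell). *This model has $\kappa(P)\le\kappa$. Every possibly randomized feature $f$ of one cell's counts satisfies $|\operatorname{Corr}(f,T)|\le|\operatorname{Corr}(f,S)|\le\sqrt\chi$. Moreover, $\mathrm{KL}(Z\,\|\,\phi)\to0$ as $\eta\to0$.*

*Proof.* By conditioning, it suffices to treat a centered $f(Z',Z'')$. Write $f=f_1+f_2$ with $f_1=\mathbb E[f\mid Z']$.

First suppose $f_1$ is bounded, and let $\varphi(a)=\mathbb Ef_1(\sqrt k\,a+\sqrt{1-k}\,\epsilon,\epsilon_0)$. Then $\nabla\varphi=\sqrt{k/(1-k)}\,\mathbb E[f_1\epsilon]$. The Gaussian Poincaré inequality, applied to $\varphi$ composed with clipping, and Bessel's inequality give

$$\operatorname{Var}\mathbb E[f_1\mid S]\le\mathbb E|\nabla\varphi(F_\eta(\tilde S))|^2\le\frac k{1-k}\,\mathbb E\operatorname{Var}(f_1\mid S).$$

Thus $\|\mathbb E[f_1\mid S]\|^2\le k\|f_1\|^2$. This extends to all $f_1$ by density.

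The conditional mean of $Z''$ has norm at most $\sqrt2\eta$. Any two laws of $Z''$ given $S$ therefore have chi-square divergence at most $\chi$. The law of $Z''$ given $Z'$ is a mixture of these laws, so by convexity the same bound holds with it as the second argument. Cauchy–Schwarz gives $\mathbb E[f_2\mid S,Z']^2\le\chi\,\mathbb E[f_2^2\mid Z']$. Consequently,

$$\|\mathbb E[f\mid T]\|\le\|\mathbb E[f\mid S]\|\le\sqrt k\,\|f_1\|+\sqrt\chi\,\|f_2\|\le\sqrt\kappa\,\|f\|.$$

The covariance of $f$ between two cells is $\|\mathbb E[f\mid T]\|^2$, so $\kappa(P)\le\kappa$.

Evenness gives $\mathbb E[S\mid Z']=0$. Hence $|\operatorname{Cov}(f,S)|=|\operatorname{Cov}(f_2,S)|\le\sqrt\chi\,\|f\|\,\|S\|$. Also $\operatorname{Corr}(f,T)=\operatorname{Corr}(f,S)/\sqrt{1+\eta^2}$.

Finally, $\phi$ is the mixture over $S$ of Gaussians with mean $(\sqrt\kappa F(\tilde S),0)$ and covariance $\operatorname{diag}((1-\kappa)I_d,1)$. These differ from the conditional laws of $Z$ by $o(1)$ in covariance and by $o(1)$ in $L^2$ in mean. Joint convexity of KL proves the last claim. □

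### B.3 PROOF OF THEOREM 2

From Step 1 on, $o(1)$ tends to zero as $\eta\to0$ and $N\to\infty$, uniformly over fits and $w\ge w_0$. Write $\Gamma=\Gamma(w,\kappa)$ and $C_0=H(X)+\lambda_C\operatorname{Var}Y^C$.

**Step 0: pooling reveals the state.** The function $\psi(a)=\mathbb E[Z_{d+1}\mid T=a]$ is continuous and strictly increasing. Choose a piecewise linear $\varphi$ with $\|\varphi(\psi(T))-T\|\le\eta$, and take $\zeta=\eta/(1+\operatorname{Lip}\varphi)$. Lemma 2 and the law of large numbers give

$$\limsup_{N\to\infty}\|\varphi(\bar z_{d+1})-T\|\le2\eta.$$

This proves part 1 for small $\eta$.

**Step 1: a fit that uses only the magnitude.** Use the encoder and count decoder of Lemma 2. Leave $u$ at its prior and take the best constant cell head. With $\alpha=1-\eta$, set

$$q(s\mid z)=\mathcal N\big(\alpha z_{1:d},(1-\alpha^2)I_d\big),\qquad p(z\mid s)=\mathcal N\big((\alpha s,0),\operatorname{diag}((1-\alpha^2)I_d,1)\big).$$

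These satisfy $\phi(z)q(s\mid z)=\phi(s)p(z\mid s)$. Also $\frac12\log\det(2\pi e\operatorname{Cov}s)\le-\mathbb E\log\phi(s)$. Lemmas 2 and 3 therefore give

$$C^+\le C_0-\operatorname{Ent}(Z)-\mathbb E\log\phi(z)+\zeta=C_0+o(1).$$

Couple the models through $S_n=T+\eta\xi_n$. Then $F(\tilde S_n)\to F(T)$ almost surely, and in $L^2$ because the norms are equal. Thus $s_n\to\sqrt\kappa F(T)+\sqrt{1-\kappa}\,\epsilon_n$ and $\bar s\to\sqrt\kappa F(T)$ in $L^2$.

Let $y$ attain the maximum in (4), and take $t=\sqrt{y/\kappa}\,\bar s+\sqrt{1-y}\,\xi$ with fresh standard normal noise. Uniformly in $y$,

$$\operatorname{Cov}t=I+o(1),\qquad\operatorname{Cov}s=I+o(1),\qquad\operatorname{Cov}(s,t)=\sqrt{\kappa y}\,I+o(1).$$

The span of $t$ has $\log D=d\log(1-y)+o(1)$ and $\log W=d\log(1-\kappa y)+o(1)$. Since $\mathcal E_0+\mathcal E\le\operatorname{Var}Y$, Lemma 1 yields

$$2\inf L\le2\lambda\operatorname{Var}Y+2wC_0-d\,\Gamma+w\,o(1).\tag{11}$$

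**Step 2: the cell cost of any fit.** The term added to $C$ in $C^+$ is the cross-entropy of $s$ under its moment-matched Gaussian. Apart from its phenotype term, $C^+$ is therefore a negative ELBO for one cell, and is at least $H(X)$. By Lemma 3, the phenotype term is at least $\lambda_C(\operatorname{Var}Y^C-\chi\operatorname{Var}S)$. Hence $C^+\ge C_0-o(1)$.

**Step 3: the donor cost of any fit.** Let $t$ be an orthonormal basis of the fit's subspace, with conditional mean $\hat t$. This change of basis preserves the sets of correlations in the theorem. Put

$$p=\operatorname{Cov}(\hat t,T),\qquad x=|p|^2,\qquad M=\operatorname{Cov}(\hat t-pT),$$

and let $y_1\le\dots\le y_d$ be the eigenvalues of $M$. Then $\mathcal E_0+\mathcal E=\operatorname{Var}Y-a_D^2x$.

The noise covariance is $I-M-pp^\top\succ0$. Since $(I-M)^{-1}\succeq(1-y_1)^{-1}I$,

$$D=\det(I-M)\big(1-p^\top(I-M)^{-1}p\big)\le(1-x-y_1)\prod_{i\ge2}(1-y_i).$$

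Let $f$ be a unit-variance linear function of $s$, and let $b$ be a unit vector. By (1) and Lemma 3,

$$|\operatorname{Cov}(f,b^\top t)|\le|\operatorname{Cov}(\bar f,b^\top(\hat t-pT))|+|\operatorname{Cov}(f,T)|\le\sqrt{\kappa_N\,b^\top Mb}+\sqrt\chi.$$

Maximizing over $f$ shows that $K=\operatorname{Cov}(t,s)(\operatorname{Cov}s)^{-1}\operatorname{Cov}(s,t)$ satisfies $K\preceq\kappa M+o(1)I$. Because $W=\det(I-K)$ and $\kappa<1$,

$$\log W\ge\sum_i\log(1-\kappa y_i)-o(1).$$

Define $\Xi(x,y)=Ax+\log(1-x-y)-w\log(1-\kappa y)$. Substituting these bounds into (6), and applying (4) to each $i\ge2$, gives

$$2L\ge2\lambda\operatorname{Var}Y+2wC_0-\Xi(x,y_1)-(d-1)\Gamma-w\,o(1).\tag{12}$$

**Step 4: comparison.** By (11) and (12), every $\Delta$-optimal fit satisfies

$$\Xi(x,y_1)\ge\Gamma-2\Delta-w\,o(1).$$

Put $c=x+y_1<1$. If $c=0$, all the correlations vanish. Otherwise, convexity of $\Xi$ along the segment $x+y=c$ gives

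$$\Xi(x,y_1)\le\frac xc\big(Ac+\log(1-c)\big)+\frac{y_1}c\,\Gamma.$$

Therefore

$$\frac xc\big(\Gamma-Ac-\log(1-c)\big)\le2\Delta+w\,o(1).\tag{13}$$

For a unit vector $b$, we have $\operatorname{Corr}(b^\top t,T)^2\le x$. If $b^\top\hat t$ is nonconstant, then also

$$\operatorname{Corr}(b^\top t,T)^2\le\operatorname{Corr}(b^\top\hat t,T)^2=\frac{(b^\top p)^2}{(b^\top p)^2+b^\top Mb}\le\frac xc.$$

For part 2, use $Ac+\log(1-c)\le\Psi(A)$. By (4), $(\Gamma(w,\kappa)-\Psi(A))/w$ is nondecreasing in $w$, and it is positive at $w_0$. Hence

$$\operatorname{Corr}(b^\top\hat t,T)^2\le\frac{2\Delta}{\Gamma(w,\kappa)-\Psi(A)}+o(1).\tag{14}$$

For part 3, use $\Gamma\ge0$ and $-\log(1-c)\ge c$ in (13) to obtain

$$\operatorname{Corr}(b^\top t,T)^2\le\frac{2\Delta}{1-A}+o(1).\tag{15}$$

**Restriction on the tolerance.** Equations (14) and (15) show that parts 2 and 3, as stated in Section 4.2, need one further condition: the tolerance must be small relative to the gap. The conditions are

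$$\Delta\le\tfrac14\varepsilon^2\big(\Gamma(w,\kappa)-\Psi(A)\big)\ \text{ in part 2},\qquad\Delta\le\tfrac14\varepsilon^2(1-A)\ \text{ in part 3}.\tag{16}$$

Theorem 2 is claimed under (16) only, and follows by taking $\eta$ small and then $N$ large. For the untempered ELBO, $\Gamma(N,\kappa)\to\infty$, so (16) holds for every fixed $\Delta$ once $N$ is large. Corollary 1 lets $\Delta\downarrow0$ and is unaffected. □

### B.4 PROOF OF COROLLARY 1

Theorem 1 and continuity of $\Gamma$ give the upper bound.

For the lower bound, fix $0<A<A_*$ and set $a_D^2=A/(2\lambda)$. Part 2 of Theorem 2 applies if $w\kappa>1$, and part 3 applies otherwise. By part 1, $\operatorname{Var}\mathbb E[Y\mid h]\ge a_D^2(1-\varepsilon)$ for the full aggregator. For large $N$ and $\Delta>0$ satisfying (16), every $\Delta$-optimal fit thus has

$$\mathcal E\ge\frac A{2\lambda}(1-\varepsilon-\varepsilon^2).$$

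Such fits exist because (11) and (12) make the infimum finite. In part 2 the same bound holds for $\hat t$. Let $\varepsilon\downarrow0$ and $A\uparrow A_*$. □

# C PROOFS OF THE EXTENSIONS

### C.1 SEVERAL CELL TYPES

*Proof of Proposition 1.* Assume $2\lambda\mathcal E>1$. Standardize $t$, absorbing the change into the head, bridge, and composition model. This does not increase $R$. Define $o$ by (7), with $\mathcal T=\mathbb Rt$ and fresh noise $\xi'$.

The pair $(t,o)$ is orthonormal and is Gaussian given $h$. Its expected KL divergence from $\mathcal N(0,I_2)$ is $R+\frac12\log(2\lambda\mathcal E)$. Rotate it to $(t',g)$ with $g\perp\mu$, and write $t=\alpha t'+\alpha'g$. Then $t'$ has excess error $1/(2\lambda)$. The chain rule gives

$$R'+R''=R+\tfrac12\log(2\lambda\mathcal E),$$

where $R'$ is the KL term of $t'$ and $R''=\mathbb E\,\mathrm{KL}(q(g\mid t',h)\,\|\,\phi)\ge0$.

Give $t'$ the bridge $\mathcal N(B\alpha t'+m_c,\ \sigma_c^2+B^2\alpha'^2)$, which is the old bridge integrated over $g\sim\phi$. Given $(h,t')$, the variable $g$ is independent of $(s,c)$. The ELBO inequality for this integral therefore gives $U'\le U+R''$.

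Use the constant composition $\mathbb E\mathbf p$, omitting types of probability zero. The old composition loss is at least $\mathbb EH(\mathbf p)$, so it increases by at most $H(\mathbb E\mathbf p)-\mathbb EH(\mathbf p)=\mathbb E\,\mathrm{KL}(\mathbf p\,\|\,\mathbb E\mathbf p)$. Altogether,

$$-\Delta\le L'-L\le-\tfrac12\Psi(2\lambda\mathcal E)-(1-w)R''+w\,\mathbb E\,\mathrm{KL}(\mathbf p\,\|\,\mathbb E\mathbf p).$$

Since $w\le1$, the claim follows. □

### C.2 BIAS OF THE BRIDGE VARIANCE

*Proof of Proposition 2.* The counts are discrete and $S$ is continuous, so $\mathsf e>0$.

For standardized $f(X)$, expand $\mathbb E[f\mid S]$ in the orthonormal Hermite polynomials of standardized $S$, with coefficients $f_j$. Then $\sum_jf_j^2\le1$ and $f_1^2=\operatorname{Corr}(f,S)^2\le1-\mathsf e$. Since $\operatorname{Corr}(S,T)^2=\varrho$, Mehler's formula gives

$$\operatorname{Var}\mathbb E[f\mid T]=\sum_{j\ge1}\varrho^jf_j^2\le\varrho f_1^2+\varrho^2(1-f_1^2)\le\varrho-\varrho(1-\varrho)\mathsf e.$$

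An affine reparameterization of $t$, with the head and bridge adjusted, changes only $R$. Stationarity therefore forces $\mathbb Et=0$ and $\operatorname{Var}t=1$. Stationarity of the bridge gives $B=\operatorname{Cov}(s,t)$ and $\Sigma=\operatorname{Var}s-B^2$. By (1), $B^2=\operatorname{Cov}(\bar s,t)^2\le\kappa_N\operatorname{Var}s$. Hence $1+\Sigma/B^2\ge1/\kappa_N$. □
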